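\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{obe}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hb}{\overline{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A short proof of a duality principle for non-linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Botelho's duality principle for non-linear elasticity from one identity, obtained by expanding two squares. The identity gives the duality inequality, the absence of a gap and the optimality of the inner dual variable. No second variation is needed.

The original statement does not say whether the dual stress is symmetric. Our proof covers both consistent readings, and we show that the statement fails if they are mixed. In the symmetric reading the dual admissible set turns out to be empty, so we also give a variant for the same energy that applies to every sufficiently small equilibrium.
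\end{abstract}

\section{Introduction}

We begin with the primal problem. Let $\Omega\subset\R^3$ be a bounded connected open set with Lipschitz boundary. The boundary is split into disjoint parts $\Gamma_0$ and $\Gamma_1$, and $\Gamma_0$ has positive area. Given loads $f\in L^2(\Omega;\R^3)$ and $\hat f\in L^2(\Gamma_1;\R^3)$, set
\[
U=\{u\in W^{1,4}(\Omega;\R^3): u=0\text{ on }\Gamma_0\},\qquad
\ell(u)=\int_\Omega f\cdot u\,dx+\int_{\Gamma_1}\hat f\cdot u\,d\Gamma .
\]
For $3\times3$ matrices we write $a:b=a_{ij}b_{ij}$, $|a|^2=a:a$ and $a^s=(a+a^T)/2$. The inner product and norm of $Y=L^2(\Omega;\R^{3\times3})$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. With $\nabla u=\{u_{i,j}\}$ and $\lambda,\mu>0$, the strain and the Lam\'e tensor are
\[
E(u)=(\nabla u)^s+\tfrac12\nabla u^T\nabla u,\qquad Ht=\lambda(\operatorname{tr}t)I+2\mu t^s .
\]
An equilibrium is a solution $u\in U$ of
\begin{equation}\label{EL}
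\ip{(I+\nabla u)\,HE(u)}{\nabla v}=\ell(v)\qquad\forall v\in U,
\end{equation}
that is, a critical point of the energy
\begin{equation}\label{J}
J(u)=\tfrac12\ip{HE(u)}{E(u)}-\ell(u).
\end{equation}

\begin{obe}
Boundary values are traces, and pointwise conditions hold almost everywhere.

Complementary energy principles for positive definite stress go back to Bielski and Telega \cite{BT,Te}; see also Gao and Strang \cite{GS}, and \cite{GH} for Gao's pure complementary energy. Botelho \cite[Theorem 2.1]{B} allows stress of either sign by adding and subtracting a quadratic term, in the manner of Toland \cite{To}. His argument uses Fenchel's inequality and evaluates two Legendre transforms at a critical point. It then estimates the Hessian of the dual functional to obtain convexity in the inner variable. The later local version \cite{B2} also rests on a Hessian estimate. We know of no other proof.

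The dual functional and the constraint sets of Section 2 are Botelho's, and so in substance is the derivation of the duality inequality. The simplification is to keep the exact remainder in Fenchel's inequality, which then settles the inner minimization as well. Expressing a duality gap by such remainders is a classical device in convex problems; see Prager and Synge \cite{PS} and, for a recent account, \cite{BK}.
\end{obe}

\begin{obe}\label{reading}
In \cite{B}, $H$ is the Lam\'e tensor, which annihilates skew matrices, but it is also assumed positive definite on all of $\R^{3\times3}$. There are two consistent readings, and we treat them together.

In the \emph{symmetric case} we keep the Lam\'e tensor and the energy \eqref{J}, and read the matrix inequalities of \cite{B} as inequalities between symmetric matrices. Theorem \ref{main} then contains every assertion of \cite[Theorem 2.1]{B}, with the same constants. However, its dual admissible set is empty. We use this fact only for the bound on the infimum over all of $U$.

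In the \emph{full case} we keep the positive definiteness on $\R^{3\times3}$ and replace $(\nabla u)^s$ by $\nabla u$, as the first step of the proof in \cite{B} implicitly does. Here the hypotheses can be met. We prove all the assertions, but with the infimum in the duality inequality taken over the set $C\cap C_1$ defined below. This is also the form reached in \cite[(21)]{B}. The inequality over $U$ is false in this case.

If one keeps \eqref{J} and admits non-symmetric dual stresses, the optimality assertion is false. Both counterexamples are in Section 3.
\end{obe}

\section{The main duality principle}

We first fix the notation. In the symmetric case, $V$ is the space of symmetric matrices and $H$ is the Lam\'e tensor. In the full case, $V=\R^{3\times3}$ and $H$ is any self-adjoint positive definite operator on $V$. In both cases $\pi$ is the orthogonal projection onto $V$, and $\Hb$ is the inverse of $H$ on $V$. We put
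\[
\Lambda u=(\pi\nabla u,\nabla u),\qquad E(u)=\pi\nabla u+\tfrac12\nabla u^T\nabla u,
\]
and define $J$ by \eqref{J}. For $K>0$ and $v_1,v_2\in Y$, let
\[
F(v_2)=\frac K2\|v_2\|^2,\qquad
G_K(v_1,v_2)=\frac12\int_\Omega HE:E\,dx+F(v_2),
\]
where $E=\pi v_1+\frac12v_2^Tv_2$.

The dual variables are $Q,\sigma,z\in Y$, denoted by $Q,\tilde\sigma,z^*$ in \cite{B}. We always abbreviate
\[
S=\sigma+z,\qquad N=KI+S^s .
\]
The conjugate functionals are $F^*(z)=\|z\|^2/(2K)$ and
\[
G_K^*(Q,\sigma,z)=\sup_{v_1,v_2\in Y}\{\ip{S}{v_1}+\ip{Q}{v_2}-G_K(v_1,v_2)\}.
\]
The latter equals $+\infty$ unless $S$ takes values in $V$. Define
\begin{align*}
C&=\{u\in U: G_K^{**}(\Lambda u)=G_K(\Lambda u)\},\\
C_1&=\{u\in U:|u_{i,j}|<1/8\ \ \forall i,j\},\\
B_1(\sigma)&=\{z\in Y: S\in V\text{ and }N\ge \tfrac K2I\text{ in }\Omega\},\\
B_2&=\{z\in Y:|z_{ij}|<K/8\ \ \forall i,j\},
\end{align*}
and $B^*(\sigma)=B_1(\sigma)\cap B_2$. Let $A^*$ be the set of $(Q,\sigma)\in Y\times Y$ such that
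\begin{gather}
\sup_{z\in B^*(\sigma)}\{\ip{z}{\nabla u}-F^*(z)\}=F(\nabla u)\qquad\forall u\in C\cap C_1,\label{A1}\\
\ip{\sigma+Q}{\nabla u}=\ell(u)\qquad\forall u\in U,\label{A2}\\
|\sigma_{ij}|<K/8,\qquad |Q_{ij}|<3K/32\qquad\forall i,j.\label{A4}
\end{gather}
These conditions define the sets $A_1$, $A_2\cap A_3$ and $A_4$ of \cite{B}. Indeed, \eqref{A2} is the weak form of $\operatorname{div}(\sigma+Q)+f=0$ in $\Omega$ and $(\sigma+Q)n=\hat f$ on $\Gamma_1$, where $n$ is the outward normal. Finally, set
\begin{gather*}
J^*(Q,\sigma,z)=F^*(z)-G_K^*(Q,\sigma,z),\qquad
\tilde J^*(Q,\sigma)=\inf_{z\in B^*(\sigma)}J^*(Q,\sigma,z),\\
L(u,Q,\sigma,z)=J^*(Q,\sigma,z)+\ip{\nabla u}{\sigma+Q}-\ell(u).
\end{gather*}
We need the hypothesis $\delta L=0$ only in a weak form: the derivative of $L$ vanishes along every bounded variation of $(Q,\sigma,z)$ that keeps $S$ in $V$.

\begin{thm}\label{main}
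Let $K>0$ satisfy
\begin{equation}\label{K}
\Hb t:t\le\frac{|t|^2}{2K}\qquad\forall t\in V .
\end{equation}
\begin{enumerate}
\item[(a)] If $S\in V$ and $N$ is positive definite in $\Omega$, then
\[
G_K^*(Q,\sigma,z)=\int_\Omega g\,dx,\qquad g=\tfrac12\Hb S:S+\tfrac12QN^{-1}:Q .
\]
\item[(b)] We have
\[
\inf_{u\in C\cap C_1}J(u)\ge\sup_{(Q,\sigma)\in A^*}\tilde J^*(Q,\sigma).
\]
\item[(c)] If $\delta L=0$ at $(u_0,(Q_0,\sigma_0),z_0)\in(C\cap C_1)\times A^*\times B^*(\sigma_0)$, then
\[
J(u_0)=\min_{C\cap C_1}J=\max_{A^*}\tilde J^*=\tilde J^*(Q_0,\sigma_0)=J^*(Q_0,\sigma_0,z_0).
\]
\item[(d)] In the symmetric case $A^*=\emptyset$. In particular, $\inf_UJ\ge\sup_{A^*}\tilde J^*$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $S\in V$ and $N>0$. For matrices $a,p$, put $E=\pi a+\frac12p^Tp$ and
\begin{equation}\label{r}
r=\tfrac12\Hb(HE-S):(HE-S)+\tfrac12(pN-Q)N^{-1}:(pN-Q)\ \ge 0 .
\end{equation}
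Expand both squares and use $S:E=S:a+\frac12pS^s:p$. This gives
\begin{equation}\label{sq}
S:a+Q:p-\tfrac12HE:E-\tfrac K2|p|^2=g-r .
\end{equation}

(a) By \eqref{sq}, $G_K^*\le\int_\Omega g\,dx$. Moreover, $r=0$ for $p=QN^{-1}$ and $a=\Hb S-\frac12p^Tp$. Take $(v_1,v_2)$ equal to this pair where $|a|+|p|\le k$, and to zero elsewhere. Monotone convergence as $k\to\infty$ gives the reverse inequality.

(b) Let $u\in U$, let $(Q,\sigma)$ satisfy \eqref{A2}, and let $z\in B_1(\sigma)$. Integrate \eqref{sq} with $a=p=\nabla u$. Since $\ip{S+Q}{\nabla u}=\ell(u)+\ip{z}{\nabla u}$, we obtain
\begin{equation}\label{gap}
\boxed{\;J^*(Q,\sigma,z)-J(u)=\frac1{2K}\|z-K\nabla u\|^2-\int_\Omega r\,dx .\;}
\end{equation}
Because $F(\nabla u)+F^*(z)-\ip{z}{\nabla u}=\|z-K\nabla u\|^2/(2K)$, condition \eqref{A1} says that
\begin{equation}\label{dist}
\inf_{z\in B^*(\sigma)}\|z-K\nabla u\|=0\qquad\forall u\in C\cap C_1 .
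\end{equation}
As $r\ge0$, taking the infimum over $z\in B^*(\sigma)$ in \eqref{gap} proves (b).

(c) Put $P_0=\nabla u_0$ and $W=Q_0N_0^{-1}$, and use $Q,z,S$ as independent variables. Since $N_0\ge\frac K2I$, we may differentiate the formula in (a) under the integral sign:
\begin{equation}\label{dL}
\delta L=\ip{P_0-W}{\delta Q}+\ip{z_0/K-P_0}{\delta z}
+\ip{\pi P_0+\tfrac12W^TW-\Hb S_0}{\delta S}.
\end{equation}
Thus $\delta L=0$ is equivalent to
\begin{equation}\label{crit}
Q_0=P_0N_0,\qquad z_0=KP_0,\qquad S_0=HE(u_0).
\end{equation}
Apply \eqref{gap} to $u_0,Q_0,\sigma_0$ and any $z=z_0+h\in B^*(\sigma_0)$. Then $h=S-S_0\in V$, and by \eqref{crit} the three quantities being squared are
\[
z-KP_0=h,\qquad HE(u_0)-S=-h,\qquad P_0N-Q_0=P_0h^s .
\]
From \eqref{K}, $N^{-1}\le\frac2KI$ and $|P_0|<\frac38$, we get
\[
0\le r\le\frac{|h|^2}{4K}+\frac{9|h|^2}{64K}\le\frac{|h|^2}{2K}.
\]
So \eqref{gap} gives $J^*(Q_0,\sigma_0,z)\ge J(u_0)$, with equality at $h=0$. Hence
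\[
\tilde J^*(Q_0,\sigma_0)=J^*(Q_0,\sigma_0,z_0)=J(u_0),
\]
and (c) follows from (b).

(d) First, in either case, there is $c=c(H,K)>0$ such that
\begin{equation}\label{small}
u\in U,\quad\|\nabla u\|_\infty<c\quad\Longrightarrow\quad u\in C\cap C_1 .
\end{equation}
Indeed, for small $c$ the choice $S=HE(u)$ has $N>0$, and $Q=\nabla u\,N$ makes $r$ vanish at $\Lambda u$. By \eqref{sq}, a continuous affine minorant of $G_K$ then touches it at $\Lambda u$, so $u\in C$.

In the symmetric case, \eqref{dist} would force $\sigma+K\nabla u$ to be symmetric for all these $u$. This cannot hold for both $u=0$ and $u=(\varphi,0,0)$, where $\varphi\in C_c^\infty(\Omega)$ is non-zero and has small gradient.
\end{proof}

\begin{obe}
The proof uses neither the bounds \eqref{A4}, nor the convexity of $B^*(\sigma)$, nor the convexity of $J^*$ in $z$.
\end{obe}

\section{The symmetry of the dual stress}

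This section is not needed for the proof above. It justifies the negative claims of Remark \ref{reading}, and then gives a non-vacuous principle for the original energy.

Our example is Euler's compressed column. Let $\Omega=(-d,d)^2\times(0,1)$, let $\Gamma_0$ be the face $x_3=0$, and let $u_0=(0,0,-\varepsilon x_3)$. Then
\[
P_0=\diag(0,0,-\varepsilon),\qquad E(u_0)=\diag(0,0,-\eta),\qquad\eta=\varepsilon-\varepsilon^2/2 .
\]
Define $S_0,z_0,Q_0$ by \eqref{crit}, and put $\sigma_0=S_0-z_0$, $f=0$ and $\hat f=(\sigma_0+Q_0)n$. These matrices are constant, independent of $d$, and of order $\varepsilon$. Given $K$ satisfying \eqref{K}, fix $0<\varepsilon<\min\{c,1/8\}$ so small that $|\sigma_0|<K/8$ and $|Q_0|<3K/32$.

\begin{prop}\label{ex}
\begin{enumerate}
\item[(i)] In the full case, these data satisfy the hypotheses of Theorem \ref{main}(c), and $\inf_UJ<\sup_{A^*}\tilde J^*$.
\item[(ii)] In the symmetric case, delete the requirement $S\in V$ from $B_1(\sigma)$. Then these data satisfy the hypotheses of Theorem \ref{main}(c), but $u_0$ does not minimize $J$ on $C\cap C_1$ if $(\lambda+2\mu)d^2<\lambda\eta$.
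\end{enumerate}
\end{prop}

\begin{proof}
Every $z\in B_2$ satisfies $|\sigma_0+z|<K/2$. In both situations, therefore, $B^*(\sigma_0)=B_2$. This set contains $K\nabla u$ for all $u\in C_1$, so it contains $z_0$, and \eqref{A1} holds. Condition \eqref{A2} follows from the divergence theorem, and \eqref{A4} from the choice of $\varepsilon$. Also $u_0\in C\cap C_1$ by \eqref{small}, and $\delta L=0$ by \eqref{dL}.

(i) The displacement $u_1=(0,0,(\varepsilon-2)x_3)$ has $E(u_1)=E(u_0)$. Since $(\sigma_0+Q_0)_{33}=-(1-\varepsilon)\eta H_{3333}$, condition \eqref{A2} gives
\[
J(u_1)-J(u_0)=-\ell(u_1-u_0)=-2(1-\varepsilon)^2\eta H_{3333}|\Omega|<0 .
\]
But $J(u_0)=\max_{A^*}\tilde J^*$ by Theorem \ref{main}(c).

(ii) The matrix $S_0=-\eta\diag(\lambda,\lambda,\lambda+2\mu)$ is symmetric, so \eqref{gap} applies to $(Q_0,\sigma_0,z_0)$. Subtracting its instances at $u_0$ and $u_0+tw$, with $w\in U$, gives
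\[
J(u_0+tw)-J(u_0)=\tfrac12\ip{HD}{D}+\tfrac{t^2}2\ip{\nabla w\,S_0}{\nabla w},
\]
where $D=E(u_0+tw)-E(u_0)$. For the bending field $w=((1-\varepsilon)x_3^2,\,0,\,-2x_1x_3)$ we have
\[
D=t\diag(0,0,-2(1-\varepsilon)x_1)+O(t^2),\qquad|\nabla w|^2\ge4x_3^2 .
\]
Since $S_0\le-\lambda\eta I$, it follows that
\[
J(u_0+tw)-J(u_0)\le\tfrac23t^2|\Omega|\big((\lambda+2\mu)d^2-\lambda\eta\big)+O(t^3).
\]
For small $t>0$ this is negative, while $u_0+tw\in C\cap C_1$ by \eqref{small}.
\end{proof}

\begin{obe}
One might instead define $G_K^*$ for non-symmetric $S$ by the formula in (a), with $\Hb$ acting on $S^s$ and with either $S$ or $S^s$ in $N$, and require $\delta L=0$ in all directions. Part (ii) is still a counterexample. All matrices at the critical point are diagonal, so the derivatives along skew $\delta S$ vanish too.
\end{obe}

We now stay in the symmetric case and write $e(u)=(\nabla u)^s$. Part (ii) shows that the admissible compression must depend on the domain, and Korn's constant is the classical measure of this dependence \cite{Ho}. Korn's inequality \cite[Section 6.3]{Ci} provides $\kappa=\kappa(\Omega,\Gamma_0)>0$ such that $\|e(v)\|^2\ge\kappa\|\nabla v\|^2$ for all $v\in U$. We use the quadratic term $\frac K2\|e(u)\|^2$, as in \cite{B2}, but conjugate in $Q$ over gradients only. Set
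\begin{align*}
\mathcal B&=\{z\in Y:z=z^T,\ z\ge-\tfrac{\kappa K}4I\},\\
\mathcal C&=\{u\in U:Ke(u)\in\mathcal B\},\\
\mathcal A&=\{(Q,\sigma)\in Y\times\mathcal B:\eqref{A2}\text{ holds}\},\\
\phi(v)&=\ip{Q}{\nabla v}-\tfrac K2\|e(v)\|^2-\tfrac12\ip{\nabla v\,S}{\nabla v},\\
J_1^*(Q,\sigma,z)&=F^*(z)-\tfrac12\ip{\Hb S}{S}-\sup_{v\in U}\phi(v),
\end{align*}
and $\tilde J_1^*(Q,\sigma)=\inf_{z\in\mathcal B}J_1^*(Q,\sigma,z)$.

\begin{thm}\label{korn}
Assume \eqref{K}. Then $\tilde J_1^*$ is concave on the convex set $\mathcal A$, and $\inf_{\mathcal C}J\ge\sup_{\mathcal A}\tilde J_1^*$. Moreover, let $u_0$ solve \eqref{EL}, and put
\[
S_0=HE(u_0),\quad z_0=Ke(u_0),\quad\sigma_0=S_0-z_0,\quad Q_0=\nabla u_0\,S_0+z_0 .
\]
If $z_0,\sigma_0\in\mathcal B$ and $|\nabla u_0|^2\le\kappa/4$, then
\[
J(u_0)=\min_{\mathcal C}J=\max_{\mathcal A}\tilde J_1^*=\tilde J_1^*(Q_0,\sigma_0)=J_1^*(Q_0,\sigma_0,z_0).
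\]
\end{thm}

These conditions hold whenever $\|\nabla u_0\|_\infty$ is small enough in terms of $\kappa$, $K$ and $H$, whatever the sign of the stress.

\begin{proof}
For fixed $v$ and $z$, $\phi(v)$ is affine in $(Q,\sigma)$. So $\tilde J_1^*$ is an infimum of concave functions. For $u\in U$, $(Q,\sigma)\in\mathcal A$ and $z\in\mathcal B$, expanding the squares gives the analogue of \eqref{gap}:
\[
J_1^*-J(u)=\frac{\|z-Ke(u)\|^2}{2K}-\tfrac12\ip{\Hb(HE(u)-S)}{HE(u)-S}-\Big(\sup_U\phi-\phi(u)\Big).
\]
For $u\in\mathcal C$, the choice $z=Ke(u)$ proves the duality inequality.

By \eqref{EL}, $(Q_0,\sigma_0)\in\mathcal A$. Take this pair, $u=u_0$ and $z=z_0+h\in\mathcal B$. Then $S\ge-\frac{\kappa K}2I$, so for every $w\in U$ Korn's inequality gives
\begin{align*}
\phi(u_0+w)-\phi(u_0)&\le-\ip{\nabla u_0\,h}{\nabla w}-\frac{\kappa K}4\|\nabla w\|^2\\
&\le\frac{\|\nabla u_0\,h\|^2}{\kappa K}\le\frac{\|h\|^2}{4K}.
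\end{align*}
With \eqref{K}, each of the two subtracted terms in the identity therefore lies between $0$ and $\|h\|^2/(4K)$. Hence $J_1^*(Q_0,\sigma_0,z)\ge J(u_0)$, with equality at $h=0$. The duality inequality gives the remaining equalities.
\end{proof}

\section{Conclusion}

The duality inequality and the optimality statement of \cite{B} both follow from the identity \eqref{gap}. The first uses only the sign of the remainder, and the second a one-line bound on it. For the original energy, the constraints of \cite{B} are empty if the dual stress must be symmetric, and they do not exclude buckling otherwise. Theorem \ref{korn} avoids both difficulties by the same argument, with constraints that depend on Korn's constant.

\end{document}
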